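\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\;}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

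\begin{document}

\title[Almost sure purification in quantum games]
{Almost Sure Purification of Noisy Regularized Learning in Quantum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ``follow the quantum regularized leader'' (FTQL) at a constant learning rate under two kinds of noise:
(i) additive, nondegenerate Brownian noise of any intensity; and
(ii) the sampling noise of a payoff-based protocol in which players take random turns to probe the game with a random pure state.
In both models, we prove that the states of all players approach the set of pure states with probability one.
This holds in every finite-dimensional quantum game, from every initial score, and for every continuous, strongly convex trace regularizer in the FTQL class, whether or not play converges.
The statement is false without noise, for classical games, and for quantum games over the real numbers.
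Our method also shows that, when all players learn in this way, the expected regret of their state trajectory is $O(\sqrt{T\log T})$.
Finally, for Brownian noise and almost every game, we determine exactly which states are reached in the limit with positive probability:
they are the strict equilibria that are linearly stable under the best-response dynamics.
\end{abstract}

\maketitle

%======================================================================
\section{Introduction}

In a quantum game, each player prepares a density matrix, and a joint measurement determines the payoffs \cite{EWL99,JW09}.
Computing an approximate equilibrium of such a game is PPAD-complete \cite{BW22}, so a growing literature asks instead what happens when the players follow a simple learning rule \cite{JPS22,LMB23,LMBB23,LPSV23}.
The starting point of this paper is the work of Lotidis, Mertikopoulos and Bambos \cite{LMB23}, who introduced the \emph{follow the quantum regularized leader} (FTQL) dynamics, a class that includes matrix multiplicative weights.
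They showed that a state which is asymptotically stable, in a sense adapted to the geometry of density matrices, must be pure.
They interpreted this as a \emph{purification principle}: learning is biased against mixed states.

As a theorem, this principle is local.
It restricts the possible point attractors of the dynamics, but a game need not have any, and individual trajectories need not become pure.
Indeed, in zero-sum games with a full-rank equilibrium, almost every trajectory keeps returning to its mixed starting point \cite{JPS22,LMB23}.
These conclusions, however, assume that payoff gradients are known exactly, whereas a quantum player can only estimate them from random measurement outcomes.
This leads to the following questions:
\begin{center}
\itshape
Once noise is taken into account, does learning purify the players' states in every game?\\
If so, which equilibria does it select?
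\end{center}

\para{Our contributions}
Our main result (Theorem~\ref{thm:pure}) answers the first question positively for two models of noisy FTQL with a constant learning rate.
The first adds nondegenerate Brownian noise, however small, to the players' scores.
The second has no external noise: players take random turns to submit a random pure state, and they learn from the single payoff that results.
In both models, in every finite-dimensional game and from every initial score,
\begin{center}
\itshape
with probability one, $\tr X_i(t)^2\to1$ for every player $i$.
\end{center}
Under Euclidean regularization, the states are exactly pure from some finite time on.
No convergence is assumed: a trajectory that never settles down ends up moving along the manifold of pure states.
The analogous statement fails for classical games and for real Hilbert spaces (Proposition~\ref{prop:sharp}).

We then draw two consequences.
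First, the expected regret of the players' state trajectory is $O(\sqrt{T\log T})$ in every game (Theorem~\ref{thm:regret}), although the Brownian learner can incur linear regret against an adaptive environment.
Second, for Brownian noise and almost every game, the states reached in the limit with positive probability are exactly the strict equilibria that are linearly stable under best response (Theorem~\ref{thm:select}).

The closest earlier result is due to Cauvin, Legacci and Mertikopoulos \cite{CLM25}.
For classical finite games with (possibly state-dependent) Brownian noise, they proved that each player approaches a pure strategy along \emph{some sequence of times}, and that only pure equilibria can be limits.
For classical zero-sum games, Bailey, Nagarajan and Piliouras \cite{BNP21} showed that stochastic multiplicative weights spends almost all of its time near pure strategies.
Related drift away from equilibrium in null-monotone continuous games is established in \cite{LMBB25}.
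For quantum games with payoff-based feedback, \cite{LMBB23} gives time-average guarantees in the zero-sum case and local convergence to variationally stable equilibria.
Theorem~\ref{thm:pure} differs from these results in that it controls all players at \emph{all} large times, in all games.

Our proof combines several known ideas.
Volume preservation for FTQL comes from \cite{LMB23}, following its classical version in \cite{FVLMP20}.
The differential entropy of score variables was studied in \cite{CPT22,FPW24}, and our use of entropy and of Fourier splitting goes back to Nash \cite{Nas58}.
The fact that Hermitian matrices with a repeated eigenvalue have codimension three is due to von Neumann and Wigner \cite{vNW29}, and it underlies the eigenvalue repulsion of Dyson \cite{Dys62}.
The new point is that no feedback generated by other learners can overcome this repulsion.

%======================================================================
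\section{Preliminaries}

\para{Notation}
For Hermitian matrices, we write $\ip{y}{y'}=\tr(yy')$ and $|y|$ for the Frobenius norm; both extend to tuples of matrices.
The eigenvalues of $y$ are $\lambda_1(y)\ge\lambda_2(y)\ge\cdots$, and
\[
\gap(y)=\lambda_1(y)-\lambda_2(y),
\qquad
\gap(y_1,\dots,y_N)=\min\nolimits_i\gap(y_i).
\]
By Weyl's inequality, $\gap$ is $2$-Lipschitz.
We write $\beta(y)$ for the rank-one projector onto a top eigenvector of $y$, chosen measurably if $\gap(y)=0$.
The $L^p$ norm of a function is $\|\cdot\|_p$.
The letters $C$ and $c$ denote positive constants that may change from line to line.
They may depend on the game, the regularizers and the noise parameters, but never on the initial condition.

\para{Quantum games}
We use the model of \cite{LMB23}.
Each player $i=1,\dots,N$ chooses a \emph{state} from the set $\cX_i$ of positive semidefinite matrices of unit trace on $\C^{d_i}$, where $2\le d_i<\infty$.
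A state $X_i$ is \emph{pure} if it has rank one, that is, if $\lambda_1(X_i)=1$.
A referee holds a finite family of operators $P_\omega\succeq0$, $\omega\in\Omega$, on $\bigotimes_i\C^{d_i}$, with $\sum_\omega P_\omega=I$.
Under the profile $X\in\cX=\prod_i\cX_i$, the outcome $\omega$ occurs with probability $\tr[P_\omega(X_1\otimes\dots\otimes X_N)]$, and player $i$ then receives $U_i(\omega)$.
The expected payoff is
\begin{equation}\label{eq:payoff}
u_i(X)=\tr[R_i(X_1\otimes\dots\otimes X_N)],
\qquad
R_i=\sum\nolimits_\omega U_i(\omega)P_\omega .
\end{equation}
``Almost every game'' refers to Lebesgue measure on the Hermitian tuples $(R_1,\dots,R_N)$.

Let $\cY_i$ be the space of traceless Hermitian $d_i\times d_i$ matrices, and put $\cY=\prod_i\cY_i$.
We write $V_i(X)\in\cY_i$ for the traceless part of the gradient of $u_i$ in $X_i$, so that
\[
u_i(X_i';X_{-i})-u_i(X)=\ip{V_i(X)}{X_i'-X_i}.
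\]
The field $V=(V_i)_i$ is polynomial, and \emph{$V_i$ does not depend on $X_i$}.

\para{Nash equilibrium and regret}
A profile $X^*$ is a \emph{Nash equilibrium} if $\ip{V_i(X^*)}{X_i^*}=\lambda_1(V_i(X^*))$ for all $i$.
It is \emph{strict} if each player's best response is unique, that is, if also $\gap(V(X^*))>0$.
Strict equilibria are pure.
The \emph{regret} of player $i$ along a trajectory $X(t)$ is
\[
\Reg_i(T)
=\lambda_1\Big(\int_0^TV_i(X(t))\,dt\Big)-\int_0^T\ip{V_i(X(t))}{X_i(t)}\,dt .
\]

%======================================================================
\section{Learning dynamics}

\para{Regularized learning}
Each player has a regularizer $h_i(X_i)=\tr\theta_i(X_i)$.
As in \cite{LMB23}, we assume throughout that $\theta_i$ is continuous on $[0,1]$ and twice differentiable on $(0,1]$, with $\theta_i''\ge\mu>0$.
The player keeps a score $Y_i\in\cY_i$ and holds the state $X_i=Q_i(Y_i)$, where
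\begin{equation}\label{eq:Q}
Q_i(y)=\argmax_{X_i\in\cX_i}\{\ip{y}{X_i}-h_i(X_i)\}.
\end{equation}
Adding a multiple of $I$ to $y$ does not change $Q_i(y)$, so traceless scores suffice.
The \emph{entropic} choice $\theta_i(x)=x\log x$ gives matrix multiplicative weights, $Q_i(y)=e^y/\tr e^y$.
The \emph{Euclidean} choice $\theta_i(x)=x^2/2$ gives the projection onto $\cX_i$.
The noiseless FTQL dynamics are $\dot Y=V(Q(Y))$.
We consider two noisy versions, each started at an arbitrary $Y(0)\in\cY$.

\para{Brownian noise}
Let $W$ be a standard Brownian motion in $\cY$, and let $\Sigma$ be any invertible linear map on $\cY$.
In the spirit of \cite{BM17,CLM25}, the first model is
\begin{equation}\label{eq:S}\tag{S-FTQL}
dY(t)=V(X(t))\,dt+\Sigma\,dW(t),
\qquad X(t)=Q(Y(t)).
\end{equation}
The noise may be arbitrarily small, and it may be correlated across players.

\para{Payoff-based learning}
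In the second model, the players see only their realized payoffs.
Fix any step size $\eta>0$.
In each round, one player $i$ is drawn uniformly at random.
This player submits $\psi\psi^\dagger$, where $\psi$ is a uniformly random unit vector of $\C^{d_i}$, while each other player $j$ submits $X_j=Q_j(Y_j)$.
The referee obtains an outcome $\omega$, and player $i$ alone updates:
\begin{equation}\label{eq:P}\tag{P-FTQL}
Y_i\;\leftarrow\;Y_i+\eta\,d_i(d_i+1)\,U_i(\omega)\,\big(\psi\psi^\dagger-I/d_i\big).
\end{equation}
In this model we assume that $U_i(\omega)\ne0$ for all $i$ and $\omega$.
This can always be arranged by adding a constant to each player's payoffs, which leaves $V$ unchanged.

The update uses a standard estimator from state tomography \cite{GKKT20}.
Since
\[
\E[(\psi^\dagger B\psi)\,\psi\psi^\dagger]=\frac{B+(\tr B)I}{d_i(d_i+1)}
\]
for every matrix $B$, the increment in \eqref{eq:P} has mean $\eta V_i(X)$.
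We let each round last $\eta/N$ units of time and keep $Y(t)$ constant between updates, so that both models have mean drift $V$.
We write $X(t)=Q(Y(t))$ for the states that the players hold; the probes $\psi\psi^\dagger$ are not part of this trajectory.

%======================================================================
\section{Purification}

A state $Q_i(y)$ is close to pure when $\gap(y)$ is large.
Our main result is that the gaps of all players diverge.

\begin{theorem}\label{thm:pure}
Let $Y(t)$ follow \eqref{eq:S} or \eqref{eq:P} in an arbitrary quantum game.
Put $J=\sum_i(d_i-1)$ and $a=\frac12\,300^{-J}$.
Then, for every initial score and all $T\ge1$,
\begin{equation}\label{eq:main}
\Prob\big(\gap(Y(t))\le t^a\text{ for some }t\ge T\big)\le CT^{-a}.
\end{equation}
The expected total time during which $\gap(Y(t))\le t^a$ is at most $C$.
In particular, with probability one, the following hold for every player $i$ and all sufficiently large $t$:
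\begin{enumerate}
\item $1-\lambda_1(X_i(t))\le Ct^{-a}$.
\item If $h_i$ is entropic, then $1-\lambda_1(X_i(t))\le d_i\exp(-t^a)$.
\item If $h_i$ is Euclidean, then $X_i(t)$ is pure.
\end{enumerate}
\end{theorem}

The exponent $a$ is very small, and we have not tried to optimize it.
It governs the worst excursions of the trajectory.
At most times the gap is much larger:

\begin{proposition}\label{prop:occupation}
In the setting of Theorem~\ref{thm:pure},
\[
\E\int_0^T\frac{dt}{(1+\gap(Y(t)))^2}\le C\log(T+2).
\]
\end{proposition}

Thus, for every $\varepsilon>0$, the gap exceeds $T^{1/2-\varepsilon}$ during all but a vanishing expected fraction of $[0,T]$.
The game with zero payoffs shows that the exponent $1/2$ cannot be increased.

\para{What purification depends on}
Noise is necessary in Theorem~\ref{thm:pure}, since without it a score that represents a full-rank equilibrium never moves.
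The next result shows that it also matters that the states are complex, and that the opponents are themselves learners.

\begin{proposition}\label{prop:sharp}
Consider the following variants of \eqref{eq:S}.
\begin{enumerate}
\item Suppose that states, scores and noise are diagonal, so that the game is classical.
If the game has no pure equilibrium, then, almost surely, the distance from $X(t)$ to the set of pure profiles does not tend to zero.
\item Suppose that states, scores and noise are real symmetric $2\times2$ matrices, with zero payoffs and $\Sigma=I$.
Then, almost surely, $I/2$ is a limit point of each $X_i(t)$.
\item Suppose that a single learner on $\C^d$, with $\Sigma=I$, faces the adaptive payoff gradient $V=I/d-X$.
Then, almost surely, $X(t)$ spends a positive fraction of time in every neighborhood of $I/d$, and the regret grows linearly.
\end{enumerate}
\end{proposition}

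Part~3 shows why eigenvalue repulsion alone does not prove Theorem~\ref{thm:pure}.
The repulsive drift is of order $1/\gap$, while the payoff drift is of order one, so a suitable feedback can confine the score forever.
We must show that no collection of other learners, with any payoffs, can produce such a feedback.

\para{Proof sketch}
The proof has three steps; the details are in Appendices~\ref{app:mirror}--\ref{app:pure}.

First, the dynamics preserve Lebesgue measure on $\cY$.
The entropy of the law of $Y(t)$ therefore increases, at a rate that controls a truncated form of its Fisher information.
Since scores travel at bounded mean speed, only $O(\log T)$ entropy can be produced by time $T$.

Second, a Hardy inequality on complex Hermitian matrices bounds $\E(1+\gap)^{-2}$ by this Fisher information.
This gives Proposition~\ref{prop:occupation}.
It does not yet give purification, because it allows a visit to the mixed states in every time window $[T,2T]$.

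Third, we gain a power of $T$.
If some gap is small, the pigeonhole principle splits each player's eigenvalues into a tight top cluster and a distant remainder.
For a long time, the process then behaves like learning in the smaller quantum game played on the clusters.
That game again preserves volume, and its score space has dimension at least three, so its scores disperse.
Sobolev's inequality turns this dispersion into the required gain.

%======================================================================
\section{Regret minimization}

Without noise, FTQL has bounded regret \cite{LMB23}.
With noise, the usual way to obtain sublinear regret is to let the learning rate vanish \cite{BM17}, and Proposition~\ref{prop:sharp} shows that a constant rate can fail.
When all players learn, however, a constant rate suffices.

\begin{theorem}\label{thm:regret}
Under \eqref{eq:S} or \eqref{eq:P}, in every quantum game, the regret along $X(t)$ satisfies
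\[
\E\max\{\Reg_i(T),0\}\le2|Y_i(0)|+C\sqrt{T\log T}
\qquad\text{for all $i$ and all $T\ge2$.}
\]
\end{theorem}

For \eqref{eq:P}, this bound concerns the states held by the players and does not charge for the probes.
The proof, in Appendix~\ref{app:regret}, shows that noise creates regret at a rate of order $1/(1+\gap)$.

In a two-player zero-sum game, the duality gap of the time average of $X(t)$ is $(\Reg_1(T)+\Reg_2(T))/T$, so its expectation is $O(\sqrt{\log T/T})$.
If the equilibrium is unique and mixed, the players therefore still learn it, but only as a time average of states that are asymptotically pure.

%======================================================================
\section{Convergence and equilibrium selection}

Let $X^*$ be a strict equilibrium and put $v^*=V(X^*)$.
The map $\Phi=V\circ\beta$ is smooth near $v^*$ and fixes $v^*$.
Let
\[
\gamma(X^*)=\max\{\operatorname{Re}z: z\text{ is an eigenvalue of }D\Phi(v^*)\}.
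\]
The Jacobian of the best-response map $\beta\circ V$ at $X^*$ has the same nonzero eigenvalues as $D\Phi(v^*)$.
Hence $\gamma(X^*)<1$ means that $X^*$ is linearly stable under the best-response dynamics $\dot X=\beta(V(X))-X$.

\begin{theorem}\label{thm:select}
Fix any initial score.
\begin{enumerate}
\item Under \eqref{eq:S} or \eqref{eq:P}, almost surely, if $X(t)$ converges, then its limit is a pure Nash equilibrium.
\item Under \eqref{eq:S}, the probability of converging to a strict equilibrium $X^*$ is positive if $\gamma(X^*)<1$, and zero if $\gamma(X^*)>1$.
\item In almost every game, every pure equilibrium is strict and has $\gamma\ne1$.
\end{enumerate}
Consequently, in almost every game, \eqref{eq:S} converges to $X^*$ with positive probability if and only if $X^*$ is a strict equilibrium with $\gamma(X^*)<1$.
\end{theorem}

The selected set thus depends neither on the regularizers nor on $\Sigma$.
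Theorem~\ref{thm:pure} is what excludes the mixed equilibria of all ranks.
The remaining local analysis, in Appendix~\ref{app:select}, follows familiar lines from stochastic approximation \cite{Ben99,Pem90}.

In classical games, every strict equilibrium is stochastically asymptotically stable \cite{CLM25}.
This is no longer so here.
For example, let two qubit players with Bloch vectors $x$ and $x'$ share the payoff $x_3+x_3'+2x_1x_1'$.
The profile $x=x'=(0,0,1)$ is a strict equilibrium with $\gamma=2$, so it is selected with probability zero.

%======================================================================
\section{Concluding remarks}

For the two models studied here, the purification principle of \cite{LMB23} holds along almost every trajectory of every game.
The proof uses the invariance of Lebesgue measure in an essential way.
It therefore does not cover simultaneous discrete-time updates, or noise whose law depends on the player's own state.
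We also do not know whether the exponent in Theorem~\ref{thm:pure} can be made independent of the dimensions.
Finally, a mixed equilibrium has many decompositions into pure states, and it would be interesting to know which of them, if any, noisy learning produces in zero-sum games.

%======================================================================
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\section{Regularized best responses}\label{app:mirror}

In this appendix we drop the player index and allow arbitrary Hermitian arguments.
Put $\osc h=\max h-\min h$ and $\varphi(t)=\argmax_{x\in[0,1]}\{tx-\theta(x)\}$.
The function $\varphi$ is continuous and nondecreasing.
It tends to $0$ at $-\infty$ and equals $1$ for large $t$.

\begin{lemma}\label{lem:mirror}
For Hermitian $y$ and $y'$, the following hold.
\begin{enumerate}
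\item $Q(y)=\varphi(y-\nu I)$, for any real $\nu$ that makes the trace equal to $1$.
\item $\mu|Q(y)-Q(y')|^2\le\ip{y-y'}{Q(y)-Q(y')}$. In particular, $Q$ is Lipschitz.
\item $\ip{y}{Q(y)}\ge\lambda_1(y)-\osc h$.
\item If $\gap(y)>0$, then $\frac12|Q(y)-\beta(y)|\le1-\lambda_1(Q(y))\le\osc h/\gap(y)$.
\item If $\gap(y)>0$, then $|\beta(y')-\beta(y)|\le2|y'-y|/\gap(y)$.
\end{enumerate}
In the entropic case, $1-\lambda_1(Q(y))\le d\,e^{-\gap(y)}$.
In the Euclidean case, $Q(y)$ is pure whenever $\gap(y)\ge1$.
\end{lemma}

\begin{proof}
In an eigenbasis of $y$, Jensen's inequality gives $\tr\theta(X)\ge\sum_\alpha\theta(X_{\alpha\alpha})$.
The objective in \eqref{eq:Q} is therefore at most
$\nu+\sum_\alpha[(\lambda_\alpha(y)-\nu)X_{\alpha\alpha}-\theta(X_{\alpha\alpha})]$,
with equality for diagonal $X$.
Maximizing each term gives (1).
The trace of a convex function is convex, so $h$ is $\mu$-strongly convex.
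Adding the resulting optimality inequalities for $y$ and $y'$ gives (2).
Comparing $Q(y)$ with $\beta(y)$ in \eqref{eq:Q} gives (3).

By (1), $Q(y)$ is diagonal in an eigenbasis of $y$, with its largest eigenvalue on the top eigenvector of $y$.
This gives the first inequality of (4), and the second then follows from (3).
For (5), write $\beta=\beta(y)$ and $\beta'=\beta(y')$. Then
\[
\tfrac12\gap(y)|\beta-\beta'|^2
=\gap(y)(1-\ip{\beta}{\beta'})
\le\ip{y}{\beta-\beta'}
\le\ip{y-y'}{\beta-\beta'}.
\]
The entropic bound follows from $Q(y)=e^y/\tr e^y$.
In the Euclidean case, take $\nu=\lambda_1(y)-1$ in (1).
\end{proof}

%======================================================================
\section{General properties of the dynamics}\label{app:general}

We treat both models together by sampling them at regular times.
Put $\tau=1$ for \eqref{eq:S}, and let $\tau$ be the duration of $\sum_i2d_i$ rounds for \eqref{eq:P}.
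From now on, $Y_n=Y(n\tau)$ denotes the sampled profile.

We will need to replace $Q$ by other \emph{choice maps} $q=(q_i)_i$, where each $q_i\colon\cY_i\to\cX_i$ is Lipschitz.
Let $\Prob^q_y$ be the law of the resulting process started at $y$, and let $K^q$ be the transition kernel of $Y_n$.
We write $K=K^Q$.

\begin{lemma}\label{lem:general}
There are $\kappa\in(0,1)$, $C>0$, and a uniform probability density $\chi$ on a ball centered at $0\in\cY$, such that the following hold for all choice maps $q$ and $q'$.
\begin{enumerate}
\item[(P1)] Let $\pi$ be the orthogonal projection onto a product $\cG=\prod_i\cG_i$ of subspaces $\cG_i\subseteq\cY_i$.
If $q=q\circ\pi$, then $\pi Y_n$ is a Markov chain whose kernel preserves Lebesgue measure on $\cG$.
In particular, $K^q$ preserves Lebesgue measure on $\cY$.
\item[(P2)] $K^q(y,dy')\ge\kappa\,\chi(y'-y)\,dy'$ for all $y$.
\item[(P3)] $\Prob^q_y\big(\sup_{t\le n\tau}|Y(t)-y|>Cn+x\big)\le Ce^{-x^2/(Cn)}$ for all $n\ge1$ and $x\ge0$.
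\item[(P4)] Suppose that $|q-q'|\le\delta$ on a closed ball $\cB$.
Let $E$ be an event determined by the path on $[0,n\tau]$, on which this path stays in $\cB$.
Then $|\Prob^q_y(E)-\Prob^{q'}_y(E)|\le Cn\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof for \eqref{eq:S}]
The process $Z=\pi Y$ solves $dZ=\pi V(q(Z))\,dt+\pi\Sigma\,dW$.
Its drift is bounded and Lipschitz.
It is also divergence-free, because its $i$-th block does not depend on $Z_i$.
For a fixed Brownian path, $Z-\pi\Sigma W$ solves an ordinary differential equation with a divergence-free field, so the map $Z(0)\mapsto Z(\tau)$ preserves volume by Liouville's theorem.
Averaging over $W$ gives (P1).

By Aronson's estimates \cite{Aro68}, a diffusion with constant nondegenerate covariance and bounded drift has a time-one transition density bounded below by $c\exp(-C|y'-y|^2)$.
The constants depend only on the dimension, the covariance and the bound on the drift.
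This gives (P2).
Property (P3) follows from the bound on the drift and the Gaussian tail of $\sup_{t\le n}|W(t)|$.

For (P4), consider the drift that equals $V\circ q$ on $\cB$ and $V\circ q'$ elsewhere.
The corresponding law gives $E$ the same probability as $\Prob^q_y$.
By Girsanov's theorem, its relative entropy with respect to $\Prob^{q'}_y$ on $[0,n]$ is at most $Cn\delta^2$.
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof for \eqref{eq:P}]
A round of player $i$ translates the $i$-th block of $\pi Y$ by a random vector whose law depends only on the other blocks.
This gives (P1).
The increments are bounded, which gives (P3).
For (P4), run the two processes with the same turns and the same probes.
While they agree and lie in $\cB$, their outcomes can be coupled so as to differ with probability at most $C\delta$ per round.

For (P2), note that, with a fixed positive probability, player $1$ is drawn $2d_1$ times in a row, then player $2$ is drawn $2d_2$ times in a row, and so on.
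During the block of player $i$, the profile $X_{-i}$ is fixed.
It suffices to show that the law of the total increment in this block dominates $c$ times Lebesgue measure on a fixed ball around $0\in\cY_i$, uniformly in $X_{-i}$.

Write $d=d_i$.
Given the probe $\psi$, the outcome $\omega$ has probability $\psi^\dagger\tilde P_\omega\psi$, where the matrices $\tilde P_\omega\succeq0$ depend on $X_{-i}$ and sum to $I$.
Hence there are an outcome $\omega$ and a unit vector $e$ with $\tilde P_\omega\succeq ee^\dagger/|\Omega|$.
Restrict to the event that all $2d$ outcomes equal $\omega$.
The total increment is then $\eta d(d+1)U_i(\omega)S$, where
\[
S(\psi_1,\dots,\psi_{2d})=\sum\nolimits_{l=1}^{2d}(\psi_l\psi_l^\dagger-I/d),
\]
and the probes have density at least $|\Omega|^{-2d}\prod_l|e^\dagger\psi_l|^2$ with respect to the uniform measure.
The prefactor of $S$ takes finitely many values, all of them nonzero.

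The map $S$ vanishes at the tuple formed by the standard basis and the Fourier basis, and it is a submersion there.
Indeed, a matrix in $\cY_i$ that is orthogonal to the range of the differential has every $\psi_l$ as an eigenvector.
It is thus diagonal and circulant, hence scalar, hence zero.
Unitary conjugation preserves Lebesgue measure and centered balls in $\cY_i$.
We may therefore assume that $e$ is one fixed vector, orthogonal to none of these $2d$ basis vectors.
The claim now follows from the local normal form of a submersion.
\end{proof}

\para{Splitting}
By (P1) and (P2), we can write
\begin{equation}\label{eq:split}
K=\kappa K_0+(1-\kappa)K_1,
\end{equation}
where $K_0$ adds an independent increment with density $\chi$, and $K_1$ is a Markov kernel that also preserves Lebesgue measure.
We say that the chain has a \emph{smooth start} if $Y_0$ has density $\chi(\cdot-y)$ for some $y$.
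We can generate the chain by tossing a coin at each step to choose between $K_0$ and $K_1$.
The first use of $K_0$ occurs at a geometric time of mean $1/\kappa$.
Conditionally on this time and on the preceding state, the chain continues from then on with a smooth start.

We also put
\[
g_n=\gap(Y_n),
\qquad
w_n=\sup\nolimits_{n\tau\le t\le(n+1)\tau}|Y(t)-Y_n| .
\]
By (P3), $w_n$ has uniformly sub-Gaussian tails given the past up to time $n\tau$.

%======================================================================
\section{Entropy production and Hardy's inequality}\label{app:entropy}

For a real function $f\in L^2(\cY)$, define
\begin{equation}\label{eq:form}
\cE(f)=\int\Var_{z\sim\chi}\big[f(y+z)\big]\,dy
=\int\big(1-|\hat\chi(\xi)|^2\big)\,|\hat f(\xi)|^2\,d\xi .
\end{equation}
Here $\hat\chi$ is the characteristic function of $\chi$, and $\hat f$ is the unitary Fourier transform of $f$.
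Since $\chi$ is a density with nondegenerate covariance,
\begin{equation}\label{eq:symbol}
1-|\hat\chi(\xi)|^2\ge c\min\{|\xi|^2,1\}.
\end{equation}
Write $f=f^\flat+f^\sharp$, where $f^\flat$ retains the frequencies $|\xi|\le1$.
Then $f^\flat$ is smooth and
\begin{equation}\label{eq:freq}
\|\nabla f^\flat\|_2^2+\|f^\sharp\|_2^2\le C\cE(f).
\end{equation}

\begin{lemma}\label{lem:entropy}
With a smooth start, $Y_n$ has a density $p_n$, and
\[
\sum\nolimits_{n=0}^T\cE(\sqrt{p_n})\le C\log(T+2).
\]
\end{lemma}

\begin{proof}
A Markov kernel that preserves Lebesgue measure acts on densities as a positive operator that fixes constants and preserves integrals.
It therefore does not increase the supremum of a density.
By Jensen's inequality, it also does not decrease the entropy $H(p)=-\int p\log p$.
All densities below are bounded and, by (P3), have finite second moments, so their entropies are finite.

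By \eqref{eq:split} and the concavity of $H$,
\[
H(p_{n+1})-H(p_n)\ge\kappa\,[H(\chi*p_n)-H(p_n)].
\]
Relative entropy dominates the squared $L^2$ distance between square roots of densities.
Thus, for $p=p_n$,
\begin{align*}
H(\chi*p)-H(p)
&=\E_{z\sim\chi}\,\mathrm{KL}\big(p(\cdot-z)\,\|\,\chi*p\big)\\
&\ge\E_{z\sim\chi}\big\|\sqrt{p(\cdot-z)}-\sqrt{\chi*p}\big\|_2^2
\;\ge\;\cE(\sqrt p).
\end{align*}
The last step uses the symmetry of $\chi$ and the fact that the variance is the least mean square deviation from a constant.
Summing, we get $\kappa\sum_{n\le T}\cE(\sqrt{p_n})\le H(p_{T+1})-H(\chi)$.
Finally, (P3) bounds the covariance of $Y_n$ by $C(n+1)^2$.
Gaussians maximize entropy at a given covariance, so $H(p_n)\le C\log(n+2)$.
\end{proof}

The next lemma is a matrix form of Hardy's inequality; compare the many-particle inequalities in \cite{HHLT08}.
For a single qubit, it is the usual inequality in three dimensions.

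\begin{lemma}\label{lem:hardy}
For all $f\in H^1(\cY)$, we have $\int f^2/\gap^2\le2\int|\nabla f|^2$.
\end{lemma}

\begin{proof}
Since $\gap(y)^{-2}\le\sum_i\gap(y_i)^{-2}$, Fubini's theorem reduces the claim to one player.
By density, we may take $f$ smooth and compactly supported.
Write $y=O\operatorname{diag}(\lambda)O^\dagger$, with $O$ unitary and $\lambda$ in the chamber
\[
\mathcal W=\Big\{\lambda_1>\dots>\lambda_d,\ \sum\nolimits_\alpha\lambda_\alpha=0\Big\}.
\]
By Weyl's integration formula \cite[Section~4.1]{AGZ10}, Lebesgue measure is proportional to $\Delta(\lambda)^2\,d\lambda\,dO$, where $dO$ is Haar measure and $\Delta=\prod_{\alpha<\alpha'}(\lambda_\alpha-\lambda_{\alpha'})$.

The polynomial $\Delta$ is harmonic, because its Laplacian is antisymmetric and of lower degree.
It is invariant under translation by $(1,\dots,1)$, so it is also harmonic on the hyperplane $\sum_\alpha\lambda_\alpha=0$.
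Fix $O$ and put $F(\lambda)=f(O\operatorname{diag}(\lambda)O^\dagger)$, so that $|\nabla F|\le|\nabla f|$.
Harmonicity gives
\[
|\nabla(F\cdot\Delta)|^2=\Delta^2|\nabla F|^2+\operatorname{div}\big(F^2\Delta\,\nabla\Delta\big).
\]
The last term integrates to zero over $\mathcal W$, since $\Delta$ vanishes on the boundary.

Extend $F\cdot\Delta$ by zero outside $\mathcal W$.
The extension is Lipschitz and vanishes on the hyperplane $\{\lambda_1=\lambda_2\}$, whose distance from $\lambda\in\mathcal W$ is $(\lambda_1-\lambda_2)/\sqrt2$.
The one-dimensional Hardy inequality along the normals to this hyperplane yields
\[
\int_{\mathcal W}\Delta^2|\nabla F|^2
=\int_{\mathcal W}|\nabla(F\cdot\Delta)|^2
\ge\frac12\int_{\mathcal W}\frac{F^2\Delta^2}{(\lambda_1-\lambda_2)^2}.
\]
Integrating over $O$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:occupation}]
By Lemma~\ref{lem:hardy} and \eqref{eq:freq},
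\[
\int\frac{f^2}{(1+\gap)^2}\le2\int\frac{(f^\flat)^2}{\gap^2}+2\|f^\sharp\|_2^2\le C\cE(f).
\]
For a smooth start, apply this to $f=\sqrt{p_n}$ and use Lemma~\ref{lem:entropy}.
For an arbitrary start, the steps before the first use of $K_0$ contribute at most $1/\kappa$ in expectation.
In either case,
\begin{equation}\label{eq:occupation}
\sum\nolimits_{n=0}^T\E\,(1+g_n)^{-2}\le C\log(T+2).
\end{equation}
For $t\in[n\tau,(n+1)\tau]$, we have $1+g_n\le(1+\gap(Y(t)))(1+2w_n)$.
The proposition follows from the conditional tail bound on $w_n$.
\end{proof}

%======================================================================
\section{Purification}\label{app:pure}

Throughout this appendix, $r$ is larger than a suitable constant, and
\[
s=\lceil r^{17}\rceil,\qquad \ell=r^{18},\qquad R=r^{300}.
\]
A score profile $y$ determines $J$ \emph{differences} $\lambda_1(y_i)-\lambda_\alpha(y_i)$, one for each player $i$ and each $\alpha=2,\dots,d_i$.
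Let
\[
\cA_r=\{y\in\cY:\ \gap(y)\le r\text{ and no difference of $y$ lies in }(r,R]\}.
\]
Steps~1--3 show that the chain is unlikely to be in $\cA_r$ unless it produced substantial entropy $2s$ steps earlier.

\para{Step 1: Reduction to a smaller game}
Fix $y^\circ\in\cA_r$.
Let $\Pi_i$ be the spectral projector of $y_i^\circ$ for the eigenvalues within $r$ of the largest one, and let $m_i$ be its rank.
Put
\[
\cG_i=\{z\in\cY_i:z=\Pi_iz\Pi_i\},
\qquad
\pi_i(y_i)=\Pi_iy_i\Pi_i-\frac{\tr(\Pi_iy_i)}{m_i}\,\Pi_i .
\]
Then $\pi=(\pi_i)_i$ is the orthogonal projection onto $\cG=\prod_i\cG_i$.
Some $m_i$ is at least $2$, so
\[
k:=\dim\cG=\sum\nolimits_i(m_i^2-1)\ge3 .
\]
Define $\bar Q_i$ as in \eqref{eq:Q}, but with the maximum restricted to states satisfying $X_i=\Pi_iX_i\Pi_i$.
This is the regularized best response on the range of $\Pi_i$.
It is Lipschitz, and $\bar Q=\bar Q\circ\pi$.

\begin{lemma}\label{lem:freeze}
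Let $b=\sum_i(d_i+1)$, and suppose that $|y-y^\circ|\le3\ell$. Then:
\begin{enumerate}
\item $|Q(y)-\bar Q(y)|\le C\ell R^{-1/4}$.
\item If $y\in\cA_r$, then $|\pi y|\le br$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue for one player and drop the index.
Subtract $\lambda_1(y^\circ)I$ from both $y^\circ$ and $y$; this does not affect $Q$, $\bar Q$ or $\pi$.
Put $\Pi^\perp=I-\Pi$ and write
\[
y=B-L,\qquad B=y^\circ\Pi+(y-y^\circ),\qquad L=-y^\circ\Pi^\perp .
\]
Then $|B|\le4\ell$, $L\succeq R\Pi^\perp$ and $L\Pi=0$.
Consequently, for every state $X$,
\begin{equation}\label{eq:leak}
\ip{y}{X}\ge-5\ell\quad\Longrightarrow\quad\tr(\Pi^\perp X)\le9\ell/R .
\end{equation}
The block-diagonal part $y'=\Pi y\Pi+\Pi^\perp y\Pi^\perp$ also satisfies $|y'-y^\circ|\le3\ell$, so \eqref{eq:leak} holds with $y'$ in place of $y$.

\emph{Part 1.}
Let $X=Q(y)$ and $X'=Q(y')$.
Both $\lambda_1(y)$ and $\lambda_1(y')$ are at least $-3\ell$.
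By Lemma~\ref{lem:mirror}(3) and \eqref{eq:leak}, both $\tr(\Pi^\perp X)$ and $\tr(\Pi^\perp X')$ are therefore at most $9\ell/R$.

The matrix $y-y'$ is the off-diagonal part of $y-y^\circ$, whereas $X'$ is block diagonal.
Moreover, $|\Pi X\Pi^\perp|^2\le|X^{1/2}\Pi^\perp|^2=\tr(\Pi^\perp X)$.
Hence Lemma~\ref{lem:mirror}(2) gives
\[
\mu|X-X'|^2\le\ip{y-y'}{X}\le3\ell\sqrt{18\ell/R},
\]
so $|X-X'|\le C\ell R^{-1/4}$.

Next, $\bar Q(y)=\bar Q(y')$.
By Lemma~\ref{lem:mirror}(1), this matrix and $X'$ are diagonal in a common eigenbasis of $y'$ and $\Pi$.
On the range of $\Pi$, their entries are $\varphi(\lambda-\bar\nu)$ and $\varphi(\lambda-\nu)$, where $\lambda$ runs over the corresponding eigenvalues of $y'$ and $\nu,\bar\nu$ are constants.
Since $\varphi$ is monotone, the differences between these entries all have the same sign.
Their sum is $\tr(\Pi^\perp X')$.
Thus $|\bar Q(y)-X'|\le2\tr(\Pi^\perp X')\le18\ell/R$, which proves Part~1.

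\emph{Part 2.}
By Weyl's inequality, the top $m$ eigenvalues of $y$ lie in $[-r-3\ell,3\ell]$.
They are thus within $r+6\ell\le R$ of $\lambda_1(y)$.
By the definition of $\cA_r$, they are in fact within $r$ of $\lambda_1(y)$.
Let $\Pi'$ be the projector onto the corresponding eigenvectors.
Applying \eqref{eq:leak} to $\Pi'/m$ gives
\[
|\Pi-\Pi'|^2=2\tr(\Pi^\perp\Pi')\le18m\ell/R .
\]
It follows that
\[
\ip{y}{\Pi'-\Pi}=\ip{B}{\Pi'-\Pi}-\ip{L}{\Pi'}\le4\ell\sqrt{18m\ell/R}\le1 .
\]
So the positive semidefinite matrix $\lambda_1(y)\Pi-\Pi y\Pi$ has trace at most $mr+1$.
Its image under $\pi$ is $-\pi y$, whence $|\pi y|\le mr+1\le(d+1)r$.
Summing over the players proves Part~2.
\end{proof}

\para{Step 2: Dispersion in the smaller game}
Run the dynamics with the choice map $\bar Q$, and let $\bar K$ be the kernel of $\pi Y_n$.
By (P1), $\bar K$ preserves Lebesgue measure on $\cG$.
By (P2), we have $\bar K(z,dz')\ge\kappa\chi_\cG(z'-z)\,dz'$, where $\chi_\cG$ is the marginal of $\chi$ on $\cG$.
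The density $\chi_\cG$ is bounded and satisfies \eqref{eq:symbol}.
Since $\chi$ is rotation invariant, all constants below can be chosen independently of $y^\circ$.

\begin{lemma}\label{lem:disperse}
The function $\bar v=\bar K^{2s}\one_{\{|z|\le br\}}$ on $\cG$ satisfies
\[
\|\bar v\|_\infty\le C/r
\qquad\text{and}\qquad
\|\bar v\|_{k/2}\le C/r .
\]
\end{lemma}

\begin{proof}
We first use the Fourier argument of Nash \cite{Nas58}.
Put $f_n=\bar K^n\one_{\{|z|\le br\}}$ and $e_n=\|f_n\|_2^2$.
Invariance of Lebesgue measure gives $\|f_n\|_1=\|f_0\|_1\le Cr^k$, and
\[
e_n-e_{n+1}
=\int\Var_{\bar K(z,\cdot)}[f_n]\,dz
\ge\kappa\int\Var_{z'\sim\chi_\cG}[f_n(z+z')]\,dz .
\]
We now use \eqref{eq:form} and \eqref{eq:symbol} on $\cG$, together with $\|\hat f_n\|_\infty\le Cr^k$.
Discarding the frequencies $|\xi|\le r^{-8}$, we obtain
\[
e_n-e_{n+1}\ge c\,r^{-16}\big(e_n-Cr^{2k}r^{-8k}\big).
\]
Iterating this $s$ times gives $e_s\le Cr^{-6k}+e^{-cr}e_0\le Cr^{-6k}$.

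Next, split $\bar K$ as in \eqref{eq:split}.
Conditionally on the time of the first increment drawn from $\chi_\cG$, the chain has a density bounded by $\|\chi_\cG\|_\infty$ at that time.
Later steps preserve this bound.
Hence $\bar K^s(z,\cdot)$ is the sum of a measure of mass $(1-\kappa)^s$ and a measure of mass at most $1$ with density at most $C$.
Since $0\le f_s\le1$, the Cauchy--Schwarz inequality gives
\[
\|\bar v\|_\infty=\|\bar K^sf_s\|_\infty\le(1-\kappa)^s+C\|f_s\|_2\le Cr^{-3k}.
\]
Finally, because $k\ge3$,
\[
\|\bar v\|_{k/2}\le\|\bar v\|_1^{2/k}\,\|\bar v\|_\infty^{1-2/k}\le Cr^{2-3(k-2)}\le C/r.\qedhere
\]
\end{proof}

\para{Step 3: The key estimate}
We now return to the original chain.

\begin{proposition}\label{prop:key}
If $Y_n$ has density $p$, then
\[
\Prob(Y_{n+2s}\in\cA_r)\le\frac Cr\,\cE(\sqrt p)+Ce^{-r}.
\]
\end{proposition}

\begin{proof}
Put $v=K^{2s}\one_{\cA_r}$ and $f=\sqrt p$, so that the probability in question is $\int vf^2$.
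Choose a maximal $\ell$-separated family $(y^j)_j$ in $\cA_r$.
Let $\cB_j$ and $\cB_j'$ be the closed balls with center $y^j$ and radii $2\ell$ and $3\ell$.
The balls $\cB_j$ cover the $\ell$-neighborhood of $\cA_r$.
The balls $\cB_j'$ have overlap at most $7^{\dim\cY}$, and $\gap\le7\ell$ on each of them.

By (P3), the process moves a distance of $\ell$ or more within $2s$ steps with probability at most $Ce^{-r}$.
In particular,
\begin{equation}\label{eq:outside}
v\le Ce^{-r}\quad\text{outside }\bigcup\nolimits_j\cB_j .
\end{equation}

Fix $j$, and apply Steps~1 and~2 with $y^\circ=y^j$.
Let $E$ be the event that the path stays in $\cB_j'$ up to time $2s\tau$ and that $Y_{2s}\in\cA_r$.
For $y\in\cB_j$, we have $v(y)\le\Prob^Q_y(E)+Ce^{-r}$.
By (P4) and Lemma~\ref{lem:freeze}(1),
\[
\Prob^Q_y(E)\le\Prob^{\bar Q}_y(E)+Cs\ell R^{-1/4}.
\]
By Lemma~\ref{lem:freeze}(2), $\Prob^{\bar Q}_y(E)\le\bar v(\pi y)$.
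Since $s\ell R^{-1/4}\le2r^{-40}$, we conclude that
\[
v(y)\le\bar v(\pi y)+Cr^{-40}\qquad\text{for all }y\in\cB_j .
\]
By Lemma~\ref{lem:disperse}, it follows that $v\le C/r$ on $\cB_j$.
Moreover, on every affine subspace $\mathcal F$ parallel to $\cG$,
\[
\|v\one_{\cB_j}\|_{L^{k/2}(\mathcal F)}\le C/r+Cr^{-40}\ell^2\le C/r .
\]

Let $\zeta\colon\cY\to[0,1]$ be a $(1/\ell)$-Lipschitz function that equals $1$ on $\cB_j$ and vanishes outside $\cB_j'$.
The inequalities of H\"older and Sobolev, in dimension $k\ge3$, give
\[
\int_{\mathcal F\cap\cB_j}v\,(f^\flat)^2
\le\frac Cr\,\|\zeta f^\flat\|^2_{L^{2k/(k-2)}(\mathcal F)}
\le\frac Cr\int_{\mathcal F\cap\cB_j'}\Big(|\nabla f^\flat|^2+\frac{(f^\flat)^2}{\ell^2}\Big).
\]
Integrate over the parallel subspaces $\mathcal F$, and then sum over $j$.
Using the bounded overlap, the bound $\gap\le7\ell$ on $\cB_j'$, and Lemma~\ref{lem:hardy}, we get
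\[
\int_{\bigcup_j\cB_j}v\,(f^\flat)^2
\le\frac Cr\int_\cY\Big(|\nabla f^\flat|^2+\frac{(f^\flat)^2}{\gap^2}\Big)
\le\frac Cr\,\|\nabla f^\flat\|_2^2 .
\]
Also, $\int_{\bigcup_j\cB_j}v\,(f^\sharp)^2\le(C/r)\|f^\sharp\|_2^2$.
The result follows from $f^2\le2(f^\flat)^2+2(f^\sharp)^2$, together with \eqref{eq:freq} and \eqref{eq:outside}.
\end{proof}

\para{Step 4: Summing over scales}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Let $T$ be a large integer.
Put $r_0=T^{2a}$ and $r_{j+1}=r_j^{300}$, so that $r_J=T$.
If $\gap(y)\le r_0$, then at most $J-1$ of the differences of $y$ exceed $r_0$.
One of the $J$ intervals $(r_j,r_{j+1}]$, $0\le j<J$, therefore contains none of them.
In other words,
\[
\{y:\gap(y)\le T^{2a}\}\subseteq\bigcup\nolimits_{j=0}^{J-1}\cA_{r_j}.
\]
For each of these scales, $2\lceil r_j^{17}\rceil\le2\lceil T^{17/300}\rceil\le T/2$.
For a smooth start, Proposition~\ref{prop:key} and Lemma~\ref{lem:entropy} thus give
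\[
\sum_{T/2\le n\le2T}\Prob(g_n\le T^{2a})
\le\sum_{j=0}^{J-1}\Big(\frac{C\log T}{r_j}+CTe^{-r_j}\Big)
\le CT^{-a}.
\]
For an arbitrary start, $K_0$ is used within the first $T/2$ steps except with probability at most $Ce^{-cT}$.
Conditioning on its first use, we obtain
\begin{equation}\label{eq:dyadic}
\sum_{T\le n<2T}\Prob(g_n\le T^{2a})\le CT^{-a}.
\end{equation}

Call $n$ \emph{bad} if $\gap(Y(t))\le t^a$ for some $t\in[n\tau,(n+1)\tau]$.
For large $T$, we have $(2\tau T)^a<T^{2a}/2$.
So a bad $n\in[T,2T)$ has $g_n\le T^{2a}$ or $w_n\ge T^{2a}/4$.
By \eqref{eq:dyadic} and (P3), the expected number of bad $n\in[T,2T)$ is at most $CT^{-a}$.
Summing over $T,2T,4T,\dots$, the expected number of bad $n\ge T$ is also at most $CT^{-a}$.
After enlarging $C$ to cover bounded times, this proves \eqref{eq:main} and the bound on the expected total time.

Letting $T\to\infty$ in \eqref{eq:main} shows that, almost surely, $\gap(Y(t))>t^a$ for all large $t$.
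The three remaining assertions follow from Lemma~\ref{lem:mirror}.
\end{proof}

%======================================================================
\section{Regret minimization}\label{app:regret}

In both models,
\begin{equation}\label{eq:martingale}
M_n=Y_n-Y_0-\int_0^{n\tau}V(X(t))\,dt
\end{equation}
is a martingale whose increments have uniformly bounded conditional second moments.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix a player.
In this proof, $Y$, $X$, $V$ and $M$ denote that player's components, while $g_n$ and $w_n$ keep their meaning.
Put $\beta_n=\beta(Y_n)$.
For $t\in[n\tau,(n+1)\tau]$, we claim that
\begin{equation}\label{eq:close}
|\beta(Y(t))-\beta_n|+|X(t)-\beta_n|\le C\,\frac{1+w_n}{1+g_n}.
\end{equation}
If $g_n\le4w_n+1$, this holds because the left-hand side is bounded.
Otherwise $\gap(Y(t))\ge g_n/2$, and the claim follows from Lemma~\ref{lem:mirror}(4) and (5).

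By \eqref{eq:close},
\begin{align*}
\lambda_1(Y_{n+1})-\lambda_1(Y_n)
&\le\ip{Y_{n+1}-Y_n}{\beta_{n+1}}\\
&\le\int_{n\tau}^{(n+1)\tau}\ip{V}{X}\,dt+\ip{M_{n+1}-M_n}{\beta_n}+C\,\frac{(1+w_n)^2}{1+g_n}.
\end{align*}
By \eqref{eq:martingale}, we also have $\lambda_1\big(\int_0^{n\tau}V\,dt\big)\le\lambda_1(Y_n)+|Y_0|+|M_n|$.
Summing the previous display therefore gives
\[
\Reg(n\tau)\le2|Y_0|+|M_n|+\Big|\sum_{j<n}\ip{M_{j+1}-M_j}{\beta_j}\Big|+C\sum_{j<n}\frac{(1+w_j)^2}{1+g_j}.
\]
The two martingale terms have expectation $O(\sqrt n)$.
By the conditional tail bound on $w_j$, the Cauchy--Schwarz inequality and \eqref{eq:occupation}, the last sum has expectation at most $C\sqrt{n\log(n+2)}$.
Since the regret is Lipschitz in time, the theorem follows.
\end{proof}

%======================================================================
\section{Equilibrium selection and counterexamples}\label{app:select}

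\begin{proof}[Proof of Theorem~\ref{thm:select}, Part 1]
Almost surely, $M_n/n\to0$ and $w_n/n\to0$.
On this event, $X(t)\to X^*$ implies $Y(t)/t\to V(X^*)$.
By Lemma~\ref{lem:mirror}(3),
\[
\ip{Y_i(t)}{X_i(t)}\ge\lambda_1(Y_i(t))-\osc h_i .
\]
Dividing by $t$ and passing to the limit shows that $X^*$ is a Nash equilibrium.
It is pure by Theorem~\ref{thm:pure}.
\end{proof}

\begin{proof}[Proof of Part 2]
Put
\[
Z(t)=Y(t)/t-v^*,\qquad F(z)=\Phi(v^*+z)-v^*-z,\qquad \Gamma=DF(0)=D\Phi(v^*)-I .
\]
Let $\cU$ be a small closed ball around $0$.
While $Z(t)\in\cU$, we have $\gap(Y(t))\ge ct$.
Lemma~\ref{lem:mirror}(4) then gives $|X(t)-\beta(v^*+Z(t))|\le C/t$, and so
\begin{equation}\label{eq:Z}
dZ=\frac1t\big[(F(Z)+\varepsilon(t))\,dt+\Sigma\,dW\big],
\qquad|\varepsilon(t)|\le C/t .
\end{equation}
Together with Part~1, this shows that the events $\{X(t)\to X^*\}$ and $\{Z(t)\to0\}$ agree almost surely.
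Note also that, by Girsanov's theorem, the law of $Z(T)$ is equivalent to Lebesgue measure for every $T>0$.

\emph{The case $\gamma(X^*)<1$.}
All eigenvalues of $\Gamma$ have negative real part.
After shrinking $\cU$, there is a positive definite quadratic form $\Lambda$ with $\ip{\nabla\Lambda}{F}\le-c\Lambda$ on $\cU$.
By It\^o's formula, the process
\[
\Lambda(Z(t))+\frac Ct+c\int_T^t\Lambda(Z(t'))\,\frac{dt'}{t'},\qquad t\ge T,
\]
stopped when $Z$ reaches the boundary of $\cU$, is a nonnegative supermartingale.
If $T$ is large and $Z(T)$ is close to $0$, the maximal inequality shows that it is never stopped with probability at least $1/2$.
On that event, almost surely, the integral is finite and $\Lambda(Z(t))$ converges, so the limit must be $0$.
Since $Z(T)$ is close to $0$ with positive probability, the claim follows.

\emph{The case $\gamma(X^*)>1$.}
It suffices to show that, for each integer $T\ge1$ and Lebesgue almost every value of $Z(T)$, the probability of staying in $\cU$ at all times $t\ge T$ is zero.
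Up to the exit time from $\cU$, the integral $\int_T^\infty|\Sigma^{-1}\varepsilon(t)|^2dt$ is bounded by a constant.
By Girsanov's theorem, we may therefore take $\varepsilon=0$ in \eqref{eq:Z} without changing the null events of the stopped process.

Choose $\rho\in(0,\gamma(X^*)-1)$ that is not the real part of an eigenvalue of $\Gamma$.
Decompose $z=z_++z_-$ along the unstable and stable subspaces of $\Gamma-\rho I$; the first of these is nontrivial.
For suitable Euclidean norms on the two subspaces, the form $\Lambda(z)=|z_+|_+^2-|z_-|_-^2$ satisfies
\[
\ip{\nabla\Lambda(z)}{\Gamma z}\ge2\rho\Lambda(z)+c|z|^2 .
\]
Fix the Brownian increments after time $T$, and suppose that two solutions stay in $\cU$ forever.
Their difference $z(t)$ satisfies $t\dot z=\Gamma(t)z$, where $\Gamma(t)$ is an average of values of $DF$ on $\cU$.
If $\cU$ was chosen small enough, this implies
\[
t\,\frac{d}{dt}\Lambda(z(t))\ge2\rho\,\Lambda(z(t)).
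\]
Since $z(t)$ is bounded, we must have $\Lambda(z(T))\le0$.
Fix a direction on which $\Lambda$ is positive.
Every line in that direction then contains at most one starting point whose solution stays in $\cU$.
These starting points thus form a null set, and Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Part 3]
Let $\cR$ be the vector space of tuples $(R_i)_i$ in \eqref{eq:payoff}.
The pure profiles form a real algebraic manifold of dimension $2J$.
For a pure profile $X$, let $\cR_X$ be the subspace of games in which $V_i(X)$ commutes with $X_i$ for every $i$.
It contains all games in which $X$ is an equilibrium.
The linear map that sends a game to $V(X)\in\cY$ is onto, so $\cR_X$ has codimension $2J$.

If $X$ is an equilibrium that is not strict, then some $V_i(X)$ has a repeated eigenvalue.
This is a proper algebraic condition on $\cR_X$.
If $X$ is strict and $\gamma(X)=1$, then the real map $\Gamma$ has two eigenvalues, possibly equal, that sum to zero.
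Hence
\[
\det(\Gamma\otimes I+I\otimes\Gamma)=0 .
\]
By first-order perturbation theory, $D\beta$ at $V_i(X)$ is given by the inverse of $\ip{V_i(X)}{X_i}I-V_i(X)$ on $\ker X_i$.
So this determinant is the restriction of a rational function on $\cR_X$.
It does not vanish identically, since $\Gamma=-I$ in the game $u_i(X')=\ip{X_i}{X_i'}$.

The pairs consisting of a game and a pure equilibrium of either exceptional kind form a semialgebraic set.
Its fiber over each $X$ has dimension less than $\dim\cR-2J$, so the set has dimension less than $\dim\cR$.
Its projection to $\cR$ therefore has measure zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(1) There are finitely many pure profiles, and $X(t)$ is continuous.
If its distance to this set tends to zero, then $X(t)$ converges to a single pure profile.
The argument in Part~1 above shows that, almost surely, such a limit is a Nash equilibrium, contrary to the assumption.

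(2) The traceless real symmetric $2\times2$ matrices form a plane, so each $Y_i(t)$ is a planar Brownian motion.
It visits every neighborhood of $0$ at arbitrarily large times, and $Q_i(0)=I/2$.

(3) Let $h^*(y)$ be the value of the maximum in \eqref{eq:Q}.
On traceless matrices, $\nabla h^*(y)=Q(y)-I/d$ and $h^*(y)\ge c|y|-C$.
Thus $dY=-\nabla h^*(Y)\,dt+dW$ is an ergodic Langevin diffusion, with invariant density proportional to $e^{-2h^*}$.
This density is positive everywhere, and $Q(0)=I/d$, which gives the first assertion.
The mean of $\nabla h^*$ under this density is zero, so $T^{-1}\int_0^TV\,dt\to0$.
Hence $\Reg(T)/T$ converges to the invariant mean of $-\ip{V}{X}=|Q(y)-I/d|^2$, which is positive.
\end{proof}

%======================================================================
\begin{thebibliography}{99}

\bibitem{AGZ10}
G.~W. Anderson, A.~Guionnet and O.~Zeitouni.
\emph{An Introduction to Random Matrices}.
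Cambridge University Press, 2010.

\bibitem{Aro68}
D.~G. Aronson.
Non-negative solutions of linear parabolic equations.
\emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.

\bibitem{BNP21}
J.~P. Bailey, S.~G. Nagarajan and G.~Piliouras.
Stochastic multiplicative weights updates in zero-sum games.
arXiv:2110.02134, 2021.

\bibitem{Ben99}
M.~Bena\"im.
Dynamics of stochastic approximation algorithms.
\emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.

\bibitem{BW22}
J.~Bostanci and J.~Watrous.
Quantum game theory and the complexity of approximating quantum Nash equilibria.
\emph{Quantum} 6 (2022).

\bibitem{BM17}
M.~Bravo and P.~Mertikopoulos.
On the robustness of learning in games with stochastically perturbed payoff observations.
\emph{Games Econ. Behav.} 103 (2017), 41--66.

\bibitem{CLM25}
P.-L. Cauvin, D.~Legacci and P.~Mertikopoulos.
The impact of uncertainty on regularized learning in games.
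arXiv:2506.13286, 2025.

\bibitem{CPT22}
Y.~K. Cheung, G.~Piliouras and Y.~Tao.
The evolution of uncertainty of learning in games.
\emph{ICLR}, 2022.

\bibitem{Dys62}
F.~J. Dyson.
A Brownian-motion model for the eigenvalues of a random matrix.
\emph{J. Math. Phys.} 3 (1962), 1191--1198.

\bibitem{EWL99}
J.~Eisert, M.~Wilkens and M.~Lewenstein.
Quantum games and quantum strategies.
\emph{Phys. Rev. Lett.} 83 (1999), 3077--3080.

\bibitem{FPW24}
Y.~Feng, G.~Piliouras and X.~Wang.
Prediction accuracy of learning in games: Follow-the-regularized-leader meets Heisenberg.
arXiv:2406.10603, 2024.

\bibitem{FVLMP20}
L.~Flokas, E.-V. Vlatakis-Gkaragkounis, T.~Lianeas, P.~Mertikopoulos and G.~Piliouras.
No-regret learning and mixed Nash equilibria: They do not mix.
\emph{NeurIPS}, 2020.

\bibitem{GKKT20}
M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng and J.~A. Tropp.
Fast state tomography with optimal error bounds.
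\emph{J. Phys. A} 53 (2020), 204001.

\bibitem{HHLT08}
M.~Hoffmann-Ostenhof, T.~Hoffmann-Ostenhof, A.~Laptev and J.~Tidblom.
Many-particle Hardy inequalities.
\emph{J. London Math. Soc.} 77 (2008).

\bibitem{JPS22}
R.~Jain, G.~Piliouras and R.~Sim.
Matrix multiplicative weights updates in quantum zero-sum games: Conservation laws \& recurrence.
\emph{NeurIPS}, 2022.

\bibitem{JW09}
R.~Jain and J.~Watrous.
Parallel approximation of non-interactive zero-sum quantum games.
\emph{IEEE Conference on Computational Complexity}, 2009.

\bibitem{LPSV23}
W.~Lin, G.~Piliouras, R.~Sim and A.~Varvitsiotis.
No-regret learning and equilibrium computation in quantum games.
arXiv:2310.08473, 2023.

\bibitem{LMB23}
K.~Lotidis, P.~Mertikopoulos and N.~Bambos.
Learning in quantum games.
arXiv:2302.02333, 2023.

\bibitem{LMBB23}
K.~Lotidis, P.~Mertikopoulos, N.~Bambos and J.~Blanchet.
Payoff-based learning with matrix multiplicative weights in quantum games.
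\emph{NeurIPS}, 2023. arXiv:2311.02423.

\bibitem{LMBB25}
K.~Lotidis, P.~Mertikopoulos, N.~Bambos and J.~Blanchet.
Multi-agent learning under uncertainty: Recurrence vs.\ concentration.
arXiv:2512.08132, 2025.

\bibitem{Nas58}
J.~Nash.
Continuity of solutions of parabolic and elliptic equations.
\emph{Amer. J. Math.} 80 (1958), 931--954.

\bibitem{Pem90}
R.~Pemantle.
Nonconvergence to unstable points in urn models and stochastic approximations.
\emph{Ann. Probab.} 18 (1990), 698--712.

\bibitem{vNW29}
J.~von Neumann and E.~Wigner.
\"Uber das Verhalten von Eigenwerten bei adiabatischen Prozessen.
\emph{Phys. Z.} 30 (1929), 467--470.

\end{thebibliography}

\end{document}
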